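\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}

\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\kb}[1]{|#1\rangle\langle #1|}
\newcommand{\F}{\mathrm{F}}
\newcommand{\Pur}{\mathrm{P}}
\newcommand{\Bu}{\mathrm{B}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\Ds}{\widetilde{\mathrm{D}}}
\newcommand{\Dmax}{\mathrm{D}_{\max}}
\newcommand{\Dh}{\mathrm{D}_{\mathrm H}}
\newcommand{\Hh}{\mathrm{H}_{\mathrm H}}
\newcommand{\Ent}{\mathrm{H}}
\newcommand{\J}{\mathrm{J}}
\newcommand{\CMI}{\mathrm{I}(R:C|B)}
\newcommand{\Vc}{V_{\mathrm{com}}}
\newcommand{\Vs}{V_{\mathrm{sum}}}

\title{A hashing and maximal correlation approach to quantum measurement compression, with matching bounds for full-rank states}
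\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In quantum measurement compression with side information, Alice measures her part of a state shared with Bob and a reference. Bob must obtain the outcome $C$ from $m$ classical bits and $r$ shared random bits. Anshu, Jain and Warsi bounded $m$ by a difference of two one-shot relative entropies involving a free distribution $\sigma$. They bounded the randomness only for uniform $\sigma$, and with a catalyst. For every state and every $\sigma$, we attain their communication bound with a smaller additive term and no catalyst, as soon as $m+r$ exceeds the hypothesis testing conditional entropy of $C$ by $O(\log\frac1\eps)$.

We prove that both conditions, with $\sigma$ optimized, are necessary when the joint state of Alice and Bob has full rank, and more generally when a maximal correlation $\mu$ of the source is below one. The bounds match up to $O(\log\frac1\eps)$ bits and a factor $O(1/\sqrt{1-\mu^2})$ in the error $\eps$. This factor does not grow with the number of copies. The error is the purified distance on all output registers, including Alice's post-measurement system.

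If $\mu<1$ and two relative entropy variances are non-zero, we obtain the exact single-letter region of communication and randomness rates for every sufficiently small error exponent. Under the same assumptions we determine the optimal error at second order up to a constant factor, which identifies the dispersions of the task.
\end{abstract}

\section{Introduction}

The outcome of a quantum measurement is partly information about the measured system and partly noise added by the measurement. Measurement compression separates the two. It asks how much of the outcome must be sent to a distant party, and how much can be replaced by random bits agreed on in advance.

Winter \cite{Winter} answered this question for many independent copies of a state. Wilde, Hayden, Buscemi and Hsieh \cite{WHBH} gave the receiver quantum side information $B$. With $R$ denoting the reference, their region for the communication rate $Q$ and the randomness rate $S$ is
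\[
Q\ge \CMI,\qquad Q+S\ge \Ent(C|B).
\]
This paper asks what replaces these two inequalities for a single copy, and how fast the error can decay for many copies.

\medskip
\noindent\textbf{The task:} After Alice has applied her measurement coherently, the global state is
\begin{equation}\label{eq:source}
\ket{\Psi}_{RAC\bar CB}=\sum_c\sqrt{p(c)}\,\ket{c}_C\ket{c}_{\bar C}\ket{\psi^c}_{RAB},\qquad p(c)>0 .
\end{equation}
Alice holds $AC\bar C$ and Bob holds $B$. Using shared randomness and one classical message, they must produce
\begin{equation}\label{eq:target}
\sum_c p(c)\,\kb{c}_C\otimes\kb{c}_{C'}\otimes\psi^c_{RAB}
\end{equation}
up to a small purified distance, with $C'$ held by Bob. No entanglement is supplied.

\medskip
\noindent\textbf{Earlier one-shot bounds:} For a full-rank state $\sigma$ on $C$ that is diagonal in the basis $\{\ket c\}$, write
\[
\J^\eps(\sigma):=\Dmax^\eps(\Psi_{RBC}\|\Psi_{RB}\otimes\sigma)-\Dh^{\eps^2}(\Psi_{BC}\|\Psi_B\otimes\sigma).
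\]
Anshu, Jain and Warsi \cite[Theorem 1]{AJW} achieved error $10\eps$ with $\J^\eps(\sigma)+7\log\frac1\eps$ bits of communication. Their randomness bound applies only to uniform $\sigma$. In that case their protocol starts with about $2\log|C|$ shared bits and returns some of them.

Chakraborty, Padakandla and Sen \cite{CPS} pointed out both drawbacks and removed the catalyst. Their region has the form
\[
m\gtrsim \mathrm I_{\max}^\eps(C:RB)-\mathrm I^\eps_{\mathrm H}(C:B),\qquad m+r\gtrsim \widehat{\Ent}^\eps_{\max}(C)-\mathrm I^\eps_{\mathrm H}(C:B),
\]
and contains no optimization over $\sigma$. Cheng and Gao \cite{CG} obtained achievable error exponents for measurement simulation from a sharper analysis of convex splitting. Converse bounds on the communication appear in \cite{LWD} and \cite{AJW}, and they meet the achievable bounds at first order in the number of copies. We know of no earlier matching one-shot bounds, exact error exponent or dispersion for general measurements with quantum side information.

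\medskip
\noindent\textbf{Our results:} Let $\Hh^{\eps}(C|B):=-\Dh^{\eps}(\Psi_{BC}\|\Psi_B\otimes I_C)$. Theorem~\ref{thm:ach} shows, for every $\Psi$ and every $\sigma$, that error $10\eps$ is achievable with $m$ bits of communication and $r$ shared bits in total whenever
\begin{equation}\label{eq:region}
m\ge \J^\eps(\sigma)+4\log\tfrac1\eps+2,\qquad m+r\ge \Hh^{\eps^2}(C|B)+2\log\tfrac1\eps+2 .
\end{equation}
The second condition does not involve $\sigma$, so optimizing the communication does not raise the total cost $m+r$.

Theorem~\ref{thm:conv} is a matching converse for all protocols, catalytic ones included. It involves a number $\mu\in[0,1]$ determined by $\Psi$, and it loses a factor $O(1/\sqrt{1-\mu^2})$ in the error. If the state of Alice and Bob before the measurement has full rank, then $\mu<1$ for every measurement. Some hypothesis is needed: Claim~\ref{cl:example} gives states that require no communication although $\inf_\sigma\J^\eps(\sigma)$ is arbitrarily large.

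The number $\mu$ does not increase under tensor powers, so the converse remains sharp for many copies. Suppose that $\mu<1$ and that the variances $V_1,V_2$ of Equation~\eqref{eq:variances} are positive. Theorem~\ref{thm:exp} shows that, for all sufficiently small $E>0$, error $\eps^2\le2^{-nE}$ on $n$ copies is achievable if and only if
\[
Q\ge\inf_{s,t>0,\ \sigma}\Big\{\J_{s,t}(\sigma)+\frac Es+\frac Et\Big\},\qquad Q+S\ge\inf_{t>0}\Big\{\Ent_{1/(1+t)}(C|B)+\frac Et\Big\}.
\]
Here $\J_{s,t}$, defined in Equation~\eqref{eq:renyi}, is a sandwiched R\'enyi divergence on $RBC$ minus a Petz R\'enyi divergence on $BC$. Under the same assumptions, Theorem~\ref{thm:second} determines the error at second order up to a constant factor. It shows that the dispersion of the communication is $V_0+(\sqrt{V_1}+\sqrt{V_2})^2$, where $V_0$ is a third variance defined in \eqref{eq:variances}.

\medskip
\noindent\textbf{Techniques for achievability:} We treat the shared randomness as a hash of the outcome, as in random binning proofs of channel simulation \cite{YAG,Renes18}. The length of the hash depends on the outcome, which lets us use any $\sigma$ with a fixed number of shared bits. Alice's step is analysed by a covering lemma whose proof adapts the Hermitian splitting method of Regula and Tomamichel \cite{RT}. Bob's step uses the inequalities of Hayashi and Nagaoka \cite{HN} and of Cheng and Liu \cite{CL}.

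\medskip
\noindent\textbf{Techniques for the converse:} The difficulty is that Bob may do more than decode. Alice could prepare the wrong state and leave it to him to repair. However, Alice cannot move $RB$ out of the support of $\Psi_{RB}$, and Bob cannot change the state of $RA$. When $\mu<1$, these two constraints force the state to be nearly correct before Bob acts. The number $\mu$ is a variant of Beigi's quantum maximal correlation \cite{Beigi}. The use of tensorization to get bounds independent of the block length goes back to Witsenhausen \cite{Wits}.

\medskip
\noindent\textbf{Connection with known exponents:} Our bound on $Q+S$ coincides with the relation between rate and exponent for classical data compression with quantum side information \cite{CHDH,CL}. The sandwiched part of the bound on $Q$ has the form found by Li and Yao \cite{LY} for catalytic decoupling. Here the two kinds of term are coupled through $\sigma$, and the converse shows that no protocol avoids this coupling when $\mu<1$.

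\section{Preliminaries from quantum information theory}

Hilbert spaces are finite dimensional and logarithms are to base $2$. We write $\psi$ for $\kb\psi$, and omitted subscripts denote partial traces. A \emph{test} is an operator $0\le T\le I$. The standard normal distribution function is $\Phi$. We use the following quantities.

\begin{enumerate}
\item \textbf{Fidelity and distances.} For $\rho,\sigma\ge0$, let $\F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$ and $\Bu^2(\rho,\sigma)=\Tr\rho+\Tr\sigma-2\F(\rho,\sigma)$. The purified distance between states is $\Pur=\sqrt{1-\F^2}$.
\item \textbf{Relative entropy and its variance.} $\D(\rho\|\sigma)=\Tr\rho(\log\rho-\log\sigma)$ and $\mathrm V(\rho\|\sigma)=\Tr\rho(\log\rho-\log\sigma)^2-\D(\rho\|\sigma)^2$.
\item \textbf{Smooth max-relative entropy.} $\Dmax^\eps(\rho\|\sigma)$ is the least $k$ such that $\rho'\le2^k\sigma$ for some state $\rho'$ with $\Pur(\rho',\rho)\le\eps$.
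\item \textbf{Hypothesis testing relative entropy.} $\Dh^\eps(\rho\|\sigma)$ is the maximum of $-\log\Tr T\sigma$ over tests with $\Tr T\rho\ge1-\eps$.
\item \textbf{R\'enyi divergences.} For $\alpha\in(0,1)$ and $s>0$,
\[
\D_\alpha(\rho\|\sigma)=\frac{\log\Tr\rho^\alpha\sigma^{1-\alpha}}{\alpha-1},\qquad
\Ds_{1+s}(\rho\|\sigma)=\frac1s\log\Tr\big(\sigma^{-\frac{s}{2+2s}}\rho\,\sigma^{-\frac{s}{2+2s}}\big)^{1+s}.
\]
\end{enumerate}

We use the following standard properties \cite{Tom}. The purified distance and both R\'enyi divergences are monotone under channels. The R\'enyi divergences are additive and non-decreasing in the order. At order one they tend to $\D$, with derivative $\frac{\ln2}{2}\mathrm V$. The function $s\mapsto s\Ds_{1+s}$ is convex. We also use Sion's minimax theorem for continuous convex-concave functions on convex sets, one of which is compact.

\begin{fact}[Uhlmann's theorem, see \cite{Tom}]\label{f:uhl}
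Let $\ket u_{XY},\ket v_{XY}$ be vectors, not necessarily normalized, with marginals $\rho,\sigma$ on $X$. Then $\|U\ket u-\ket v\|=\Bu(\rho,\sigma)$ for some unitary $U$ on $Y$.
\end{fact}

\begin{fact}\label{f:test}
For states $\rho,\sigma$ and a test $T$, $\sqrt{\Tr T\rho}\le\sqrt{\Tr T\sigma}+\Pur(\rho,\sigma)$.
\end{fact}
\begin{proof}
Write the two square roots as $\sin\theta_1,\sin\theta_2$ with $\theta_i\in[0,\pi/2]$. Monotonicity gives $\Pur(\rho,\sigma)\ge\sin|\theta_1-\theta_2|\ge\sin\theta_1-\sin\theta_2$.
\end{proof}

\begin{fact}[Hayashi--Nagaoka inequality, \cite{HN}]\label{f:hn}
For a test $T$ and $Y\ge0$,
\[
I-(T+Y)^{-1/2}T(T+Y)^{-1/2}\le2(I-T)+4Y .
\]
\end{fact}

\begin{fact}[Tilting inequality, {\cite[Proposition 2.3]{CL}}]\label{f:tilt}
For $0\le Y\le Z$, let $\frac YZ:=\int_0^\infty(Z+u)^{-1}Y(Z+u)^{-1}du$. For $X,Y\ge0$ and $t\in(0,1]$,
\[
\Tr\Big[X^{1+t}\frac{Y}{X+Y}\Big]\le2\Tr XY^t .
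\]
\end{fact}
In \cite{CL} the parameter is $\alpha=1/(1+t)$ and the constant is below $1.102$.

\begin{fact}[Sibson's identity, see \cite{Tom}]\label{f:sibson}
Let $\omega>0$ be diagonal on $C$, let $t>0$ and $\alpha=1/(1+t)$. Minimizing over states $\beta$ on $B$,
\[
\min_\beta\D_\alpha(\Psi_{BC}\|\beta\otimes\omega)=-\frac1t\log\Tr\Big(\sum_c\omega(c)^{1-\alpha}\big(p(c)\psi^c_B\big)^\alpha\Big)^{1+t}.
\]
In particular, this minimum is additive over tensor powers. As $t\to0$ it tends to $\D(\Psi_{BC}\|\Psi_B\otimes\omega)$.
\end{fact}

In the next three facts $\rho$ is a state whose support lies in that of $\sigma\ge0$.

\begin{fact}[Exponentially small errors, \cite{LYH,Nagaoka}]\label{f:ld}
For $e>0$ and $\eps_k^2=2^{-ke}$,
\begin{align*}
\liminf_{k\to\infty}\tfrac1k\Dmax^{\eps_k}(\rho^{\otimes k}\|\sigma^{\otimes k})&\ge\inf_{s>0}\big\{\Ds_{1+s}(\rho\|\sigma)+e/s\big\},\\
\liminf_{k\to\infty}\tfrac1k\Dh^{\eps_k^2}(\rho^{\otimes k}\|\sigma^{\otimes k})&\le\sup_{t>0}\big\{\D_{1/(1+t)}(\rho\|\sigma)-e/t\big\}.
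\end{align*}
\end{fact}
The second line is the converse part of the quantum Hoeffding bound. For the first, \cite{LYH} shows that the least $\eps^2$ with $\Dmax^\eps\le kx$ has exponent $\sup_{s\ge0}s(x-\Ds_{1+s})$. This exponent is less than $e$ when $x$ is less than the infimum.

\begin{fact}[Second-order expansions, \cite{TH,Li}]\label{f:second}
For fixed $\eps\in(0,1)$,
\begin{align*}
\Dmax^\eps(\rho^{\otimes n}\|\sigma^{\otimes n})&=n\D(\rho\|\sigma)-\sqrt{n\mathrm V(\rho\|\sigma)}\,\Phi^{-1}(\eps^2)+O(\log n),\\
\Dh^{\eps^2}(\rho^{\otimes n}\|\sigma^{\otimes n})&=n\D(\rho\|\sigma)+\sqrt{n\mathrm V(\rho\|\sigma)}\,\Phi^{-1}(\eps^2)+O(\log n).
\end{align*}
\end{fact}

\begin{fact}[\cite{NS,Li}]\label{f:ns}
Let $\rho=\sum_i\lambda_i\kb{e_i}$ and $\sigma=\sum_j\nu_j\kb{f_j}$ be spectral decompositions. Let $X$ equal $\log(\lambda_i/\nu_j)$ with probability $\lambda_i|\langle e_i|f_j\rangle|^2$. Then $X$ has mean $\D(\rho\|\sigma)$ and variance $\mathrm V(\rho\|\sigma)$, and for every real $L$:
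\begin{enumerate}
\item[(i)] every test $T$ satisfies $\Tr\rho(I-T)+2^L\Tr\sigma T\ge\frac12\Pr[X\le L]$;
\item[(ii)] some test $T$ satisfies $\Tr\sigma T\le2^{-L}$ and $\Tr\rho T\ge\Pr[X\ge L]$.
\end{enumerate}
\end{fact}

\section{A covering lemma with unequal sampling rates}

Our protocol keeps different outcomes with different probabilities and reweights those it keeps. The following lemma bounds the resulting change in the average state. Its proof splits each summand into a part measured in trace norm and a part measured in a Euclidean norm, as is done for privacy amplification in \cite{RT}.

\begin{lemma}\label{lem:cover}
Let $\rho_{PC}=\sum_c\rho_c\otimes\kb c$ be a state, let $\rho=\sum_c\rho_c$, and let $\omega>0$ be diagonal on $C$. Let $\xi_c\ge0$ be pairwise independent random variables with mean $1$ and variance at most $1/\omega(c)$. Put $\Omega=\sum_c\xi_c\rho_c$.
\begin{enumerate}
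\item[(a)] If $\Dmax^\eps(\rho_{PC}\|\rho\otimes\omega)\le\log\eps^2$, then $\E\,\Bu^2(\Omega,\rho)\le20\eps^2$.
\item[(b)] For $s\in(0,1]$, $\E\,\Bu^2(\Omega,\rho)\le4\cdot2^{s\Ds_{1+s}(\rho_{PC}\|\rho\otimes\omega)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We work on the support of $\rho$, and all operators are Hermitian. The quadratic form $\Tr\rho Z^2$ is positive definite, so
\[
\|Y\|_\rho^2:=\max_Z\{2\Tr YZ-\Tr\rho Z^2\}
\]
defines a Euclidean norm. We first show that
\begin{equation}\label{eq:split}
\Omega-\rho=X+Y\quad\Longrightarrow\quad\Bu^2(\Omega,\rho)\le2\|X\|_1+\|Y\|_\rho^2 .
\end{equation}
Let $M=\rho^{-1/2}(\rho^{1/2}\Omega\rho^{1/2})^{1/2}\rho^{-1/2}$. Then $\Omega=M\rho M$ and $\Bu^2(\Omega,\rho)=\Tr\rho(M-I)^2$. For $x\ge0$, put $z(x)=\min(x-1,1)$. Checking $x\le2$ and $x\ge2$ separately gives $(x-1)^2\le2(x^2-1)z(x)-z(x)^2$. The operator $Z=z(M)$ has norm at most one and satisfies
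\[
\Bu^2(\Omega,\rho)\le2\Tr(\Omega-\rho)Z-\Tr\rho Z^2 .
\]
This proves \eqref{eq:split}.

Take any splittings $\rho_c=X_c+Y_c$, and apply \eqref{eq:split} with $X=\sum_c(\xi_c-1)X_c$ and $Y=\sum_c(\xi_c-1)Y_c$. Since $\E|\xi_c-1|\le2$ and the $\xi_c$ are uncorrelated,
\[
\E\,\Bu^2(\Omega,\rho)\le\sum_c\Big(4\|X_c\|_1+\frac{\|Y_c\|_\rho^2}{\omega(c)}\Big).
\]
By the minimax theorem, the infimum of the $c$-th term over splittings is
\[
\inf_{Y}\max_{\|Z\|_\infty\le4}\Big\{\Tr Z(\rho_c-Y)+\frac{\|Y\|_\rho^2}{\omega(c)}\Big\}
=\max_{\|Z\|_\infty\le4}\Big\{\Tr Z\rho_c-\frac{\omega(c)}4\Tr\rho Z^2\Big\}.
\]
Consider the measurement that reads $c$ and then measures $P$ in an eigenbasis of the maximizer for $c$. Let $a_i$ and $b_i$ be the weights of its outcomes under $\rho_{PC}$ and $\rho\otimes\omega$. Since $za-z^2b/4\le\min(4a,a^2/b)$ for $z\le4$,
\begin{equation}\label{eq:measured}
\E\,\Bu^2(\Omega,\rho)\le\sum_i\min(4a_i,\,a_i^2/b_i).
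\end{equation}
Each summand is at most $4a_i^{1+s}b_i^{-s}$, so (b) follows from monotonicity of $\Ds_{1+s}$.

For (a), take a state $\rho'\le\eps^2\rho\otimes\omega$ within purified distance $\eps$ of $\rho_{PC}$. Its outcome weights satisfy $a_i'\le\eps^2b_i$. Let $\mathcal E=\{i:a_i>4a_i'\}$. Fact~\ref{f:test} gives $\sqrt{a(\mathcal E)}\le\frac12\sqrt{a(\mathcal E)}+\eps$, so $a(\mathcal E)\le4\eps^2$. Outside $\mathcal E$ we have $a_i^2/b_i\le4\eps^2a_i$. Hence \eqref{eq:measured} is at most $16\eps^2+4\eps^2$.
\end{proof}

\section{An achievable region for quantum measurement compression}

We use the model of \cite[Definition 1]{AJW}, with the returned randomness required to be uniform.

\begin{definition}\label{def:protocol}
An $(m,r_1,r_2,\eps)$-protocol for the state \eqref{eq:source} consists of
\begin{itemize}
\item classical registers $E_A,E_B$ held by Alice and Bob, independent of $\Psi$, each with at most $2^{r_1}$ values;
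\item an operation by Alice that maps $AC\bar CE_A$ to $ACK_A$ and an $m$-bit classical message;
\item an operation by Bob that maps $BE_B$ and the message to $BC'K_B$.
\end{itemize}
The output must be within purified distance $\eps$ of the tensor product of \eqref{eq:target} and $r_2$ uniform shared bits in $K_AK_B$.
\end{definition}

A protocol with $r_2=0$ uses no catalyst. For $s,t>0$ and $\alpha\in(0,1)$, define
\begin{equation}\label{eq:renyi}
\begin{aligned}
\J_{s,t}(\sigma)&:=\Ds_{1+s}(\Psi_{RBC}\|\Psi_{RB}\otimes\sigma)-\min_\beta\D_{1/(1+t)}(\Psi_{BC}\|\beta_B\otimes\sigma),\\
\Ent_{\alpha}(C|B)&:=-\min_\beta\D_{\alpha}(\Psi_{BC}\|\beta_B\otimes I_C).
\end{aligned}
\end{equation}

\begin{theorem}\label{thm:ach}
Let $\Psi$ be any state of the form \eqref{eq:source}, let $\sigma$ be a full-rank diagonal state on $C$, and let $m\ge1$, $r\ge0$ be integers.
\begin{enumerate}
\item[(a)] If $\eps\in(0,\frac1{10})$ and both inequalities in \eqref{eq:region} hold, there is an $(m,r,0,10\eps)$-protocol.
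\item[(b)] For all $s,t,t'\in(0,1]$, there is an $(m,r,0,\eps)$-protocol with
\[
\eps^2\le40\cdot2^{-\frac{st}{s+t}(m-\J_{s,t}(\sigma))}+32\cdot2^{-t'(m+r-\Ent_{1/(1+t')}(C|B))}.
\]
\end{enumerate}
\end{theorem}

\noindent\textit{Outline of the proof:} The shared string selects a set of active outcomes. Alice steers the state onto this set, measures, and sends a hash of her outcome. Bob decodes among the active outcomes with that hash. We would like $c$ to be active with probability proportional to $\sigma(c)$, but $r$ bits cannot produce a positive probability below $2^{-r}$. Raising the smaller probabilities to $2^{-r}$ does not harm Alice's step. It only lengthens Bob's list, and the condition on $m+r$ pays for this.

\begin{proof}
\noindent\textbf{1. Objects used in the protocol:} Let $N>0$ be a parameter. Put $\omega_1=N\sigma$, $\omega_2=2^{-r}I_C$ and $\omega(c)=\max\{\omega_1(c),\omega_2(c)\}$. Assign each $c$ a \emph{class} $i\in\{1,2\}$ with $\omega(c)=\omega_i(c)$. Define
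\[
\lambda(c)=\max\{0,\lfloor-\log\omega(c)\rfloor\}.
\]
Then $\lambda(c)\le r$, $2^{-\lambda(c)}\le2\omega(c)$ and $2^{\lambda(c)}-1\le1/\omega(c)$.

Choose $h(c)\in\{0,1\}^r$ and $g(c)\in\{0,1\}^{m-1}$ uniformly and independently for all $c$. These functions will be fixed in Step 3. Call $c$ \emph{active} for $z\in\{0,1\}^r$ if $h(c)$ and $z$ agree in their first $\lambda(c)$ bits. Set $\xi_c=2^{\lambda(c)}$ if $c$ is active and $\xi_c=0$ otherwise. We use two properties.
\begin{itemize}
\item For fixed $h$, the average of $\xi_c$ over $z$ is exactly $1$.
\item For fixed $z$, the $\xi_c$ are independent, with mean $1$ and variance $2^{\lambda(c)}-1\le1/\omega_1(c)$.
\end{itemize}
Let $\ket{\Psi^z}=\sum_c\sqrt{p(c)\xi_c}\,\ket{c,c}_{C\bar C}\ket{\psi^c}$. By Fact~\ref{f:uhl}, there is a unitary $U_z$ on $AC\bar C$ with
\[
\|U_z\ket\Psi-\ket{\Psi^z}\|^2=\Bu^2\Big(\sum_cp(c)\xi_c\psi^c_{RB},\Psi_{RB}\Big)=:e_1 .
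\]

\medskip
\noindent\textbf{2. The protocol:} The parties share a uniform $z\in\{0,1\}^r$.
\begin{enumerate}
\item Alice applies $U_z$ and measures $C$, obtaining $c$.
\item She sends the $m$-bit message $x(c)$, consisting of the class of $c$ and $g(c)$.
\item On receiving $x$, Bob forms the list $\mathcal L$ of active $c'$ with $x(c')=x$. He measures $B$ with Kraus operators $\sqrt{\Lambda_{c'}^{z,x}}$ and writes the outcome in $C'$.
\end{enumerate}
In Steps 4 and 5 we give operators $\Lambda^{z,x}_{c'}\ge0$ for $c'\in\mathcal L$ whose sum is at most $I$. The remainder is added to an arbitrary outcome, which cannot increase the decoding error.

\medskip
\noindent\textbf{3. Error of the protocol:} Let
\[
e_2:=\sum_cp(c)\xi_c\Tr\psi^c_B\big(I-\Lambda^{z,x(c)}_c\big).
\]
The two measurements are implemented by the isometry
\[
W_z=\sum_{c,c'}\kb c_C\otimes\sqrt{\Lambda_{c'}^{z,x(c)}}\otimes\ket{c'}_{C'}\ket{c,c'}_G ,
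\]
followed by discarding $G$. Put $\ket{\Theta^z}=\sum_c\sqrt{p(c)\xi_c}\,\ket{c,c,c}_{C\bar CC'}\ket{c,c}_G\ket{\psi^c}$. Since $\sqrt\Lambda\ge\Lambda$,
\[
\|W_z\ket{\Psi^z}-\ket{\Theta^z}\|^2=2\sum_cp(c)\xi_c\Big(1-\Tr\psi^c_B\sqrt{\Lambda_c^{z,x(c)}}\Big)\le2e_2 .
\]
The unit vector $2^{-r/2}\sum_z\ket z\,W_zU_z\ket\Psi$ purifies the output. By the first property of $\xi_c$, the vector $2^{-r/2}\sum_z\ket z\ket{\Theta^z}$ purifies the target \eqref{eq:target} exactly. The error is at most the norm of their difference, hence at most $\sqrt{\E_ze_1}+\sqrt{2\E_ze_2}$. By concavity of the square root, some fixed pair $(h,g)$ has error at most
\begin{equation}\label{eq:total}
\sqrt{\E e_1}+\sqrt{2\E e_2},
\end{equation}
where the expectations are over $z,h,g$.

Lemma~\ref{lem:cover}, with weights $\omega_1$, bounds $\E e_1$. For $e_2$, note that
\[
\E e_2=\sum_cp(c)\,\E\big[\Tr\psi^c_B(I-\Lambda_c^{z,x(c)})\ \big|\ c\text{ active}\big].
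\]
Suppose that $c$ is active, has class $i$, and is Alice's outcome. Then the list contains only outcomes of class $i$, and each $c'\ne c$ of that class belongs to it with probability
\begin{equation}\label{eq:compete}
2^{-\lambda(c')}2^{1-m}\le2^{2-m}\omega_i(c').
\end{equation}

\medskip
\noindent\textbf{4. Proof of (a):} Take $\log N=\Dmax^\eps(\Psi_{RBC}\|\Psi_{RB}\otimes\sigma)+2\log\frac1\eps$. Then $\E e_1\le20\eps^2$.

For class $i$, let $\sum_cT_c\otimes\kb c$ be an optimal test for $\Dh^{\eps^2}(\Psi_{BC}\|\Psi_B\otimes\omega_i)$. It can be taken block diagonal because both arguments are. Bob uses $\Lambda_{c}=Z^{-1/2}T_{c}Z^{-1/2}$ with $Z=\sum_{c'\in\mathcal L}T_{c'}$. By Fact~\ref{f:hn} and \eqref{eq:compete}, class $i$ contributes at most
\[
2\eps^2+2^{4-m}\,2^{-\Dh^{\eps^2}(\Psi_{BC}\|\Psi_B\otimes\omega_i)}
\]
to $\E e_2$. The $i$-th inequality in \eqref{eq:region} says that the last term is at most $4\eps^2$. So $\E e_2\le12\eps^2$, and \eqref{eq:total} is at most $(\sqrt{20}+\sqrt{24})\eps<10\eps$.

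\medskip
\noindent\textbf{5. Proof of (b):} For class $1$, let $X_c=\big(p(c)\psi^c_B/\omega_1(c)\big)^{1/(1+t)}$. Bob uses $\Lambda_c=\frac{X_c}{Z}$ with $Z=\sum_{c'\in\mathcal L}X_{c'}$. These operators sum to the support projector of $Z$. Fact~\ref{f:tilt} gives
\[
p(c)\Tr\psi^c_B(I-\Lambda_c)\le2\omega_1(c)\Tr X_c(Z-X_c)^t .
\]
The function $Y\mapsto Y^t$ is operator concave and operator monotone. By \eqref{eq:compete} and Fact~\ref{f:sibson}, class $1$ therefore contributes at most
\[
2\cdot2^{t(2-m)}\Tr\Big(\sum_c\omega_1(c)X_c\Big)^{1+t}\le8\cdot2^{-t\left(m-\log N+\min_\beta\D_{1/(1+t)}(\Psi_{BC}\|\beta\otimes\sigma)\right)}
\]
to $\E e_2$. The same argument with $\omega_2$ and $t'$ bounds the contribution of class $2$ by $8\cdot2^{-t'(m+r-\Ent_{1/(1+t')}(C|B))}$. Lemma~\ref{lem:cover} gives
\[
\E e_1\le4\cdot2^{-s\left(\log N-\Ds_{1+s}(\Psi_{RBC}\|\Psi_{RB}\otimes\sigma)\right)}.
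\]
Choose $N$ so that the two exponents containing it are equal. Their common value is $-\frac{st}{s+t}(m-\J_{s,t}(\sigma))$. The square of \eqref{eq:total} is at most $2\E e_1+4\E e_2$, which gives (b).
\end{proof}

For uniform $\sigma$, the communication bound and the net randomness bound of \cite[Theorem 1]{AJW} add up to $\Hh^{\eps^2}(C|B)+7\log\frac1\eps$. Part (a) achieves both bounds without borrowing any randomness, and keeps the bound on the sum for every other $\sigma$.

\subsection{A matching converse bound}

\begin{definition}
Let $\Pi$ project onto the support of $\Psi_{RB}$, and let $\Pi_c$ project onto the support of $\psi^c_{RA}$. Regard both as operators on $RAB$. The maximal correlation $\mu=\mu(\Psi)\in[0,1]$ is given by
\[
\mu^2:=\max_c\|\Pi\,\Pi_c\,\Pi-\psi^c_{RAB}\|_\infty .
\]
\end{definition}

Both projectors fix $\ket{\psi^c}$. Thus $\mu^2$ bounds all remaining eigenvalues of $\Pi\Pi_c\Pi$, and
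\begin{equation}\label{eq:gap}
\Pi\,\Pi_c\,\Pi\le I-(1-\mu^2)(I-\psi^c).
\end{equation}

\begin{lemma}\label{lem:mu}
\begin{enumerate}
\item[(a)] $\mu(\Psi^{\otimes n})\le\mu(\Psi)$ for every $n$.
\item[(b)] Suppose that $\sqrt{p(c)}\ket{\psi^c}=N_c\ket{\Psi^0}_{RA_0B}$ for measurement operators $N_c:A_0\to A$, and that $\Psi^0_{A_0B}$ has full rank. Then $\mu<1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For an outcome $(c_1,\dots,c_n)$, the operator in the definition is $\bigotimes_k\Pi\Pi_{c_k}\Pi$. Take a product eigenbasis containing $\bigotimes_k\ket{\psi^{c_k}}$. Every other basis vector has as its eigenvalue a product of numbers in $[0,1]$, at least one of which is at most $\mu^2$.

(b) If $\mu=1$, then for some $c$ the ranges of $\Pi$ and $\Pi_c$ share a unit vector $\ket v$ orthogonal to $\ket{\psi^c}$. Since $\Psi_{RB}=\Psi^0_{RB}$, the Schmidt decomposition gives $\ket v=X\ket{\Psi^0}$ for some $X:A_0\to A$. In the same way, $\ket v=(N_c\otimes Y)\ket{\Psi^0}$ for some $Y$ on $B$. As $\Psi^0_{A_0B}$ has full rank, it follows that $X\otimes I_B=N_c\otimes Y$. Since $N_c\ne0$, the operator $Y$ is a multiple of $I_B$. So $\ket v$ is parallel to $\ket{\psi^c}$, a contradiction.
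\end{proof}

\begin{theorem}\label{thm:conv}
Suppose that $\mu<1$ and $\delta:=11\eps/\sqrt{1-\mu^2}\in(0,1)$. Every $(m,r_1,r_2,\eps)$-protocol satisfies
\[
m\ge\inf_\sigma\J^\delta(\sigma)-3,\qquad m+r_1-r_2\ge\Hh^{\delta^2}(C|B).
\]
\end{theorem}

This theorem and both asymptotic converses rest on the next lemma, which extracts a covering step and a decoding step from an arbitrary protocol.

\begin{lemma}\label{lem:structure}
Suppose that $\mu<1$ and that an $(m,r_1,r_2,\eps)$-protocol exists. Put $\eta=28\eps^2/(1-\mu^2)$. There is a finitely supported random tuple $(c,w,\tau,T)$, where $c\sim p$, $w>0$, $\tau$ is a state on $RB$ and $T$ is a test on $B$, such that
\begin{enumerate}
\item[(i)] $w\tau\le\Psi_{RB}$ always;
\item[(ii)] $\E[T/w]\le2^{m+2}I$;
\item[(iii)] $\sum_c\E[T\,|\,c]\le2^{m+r_1-r_2}I$;
\item[(iv)] $\E\Delta\le\eta$, where $\Delta:=\Pur^2(\tau,\psi^c_{RB})+\Tr\psi^c_B(I-T)$.
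\end{enumerate}
\end{lemma}

\begin{proof}
First let $r_2=0$. We may assume that the outputs $C,C'$ are measured, since this does not increase the error.

\medskip
\noindent\textbf{Branches:} A branch $j=(e_A,e_B,x,c)$ specifies the shared randomness, the message and Alice's output. Let $w_j$ be the probability of $(x,c)$ given $e_A$, and let $\pi_j=\Pr[e_A,e_B]\,w_j$. We keep the branches with $\pi_j>0$. Let $\phi_j$ be the conditional state of $RAB$ after Alice's operation, and let $\tau_j$ be its marginal on $RB$. For fixed $e_A,e_B$, the operators $w_j\tau_j$ sum to $\Psi_{RB}$. Hence $w_j\tau_j\le\Psi_{RB}$ and $\phi_j=\Pi\phi_j\Pi$.

Given $(e_B,x)$, Bob applies an instrument to $B$. Let $\mathcal D_j$ be its component with output $C'=c$, and let $T_j=T^{e_B,x}_c:=\mathcal D_j^\dagger(I)$. Then $\sum_cT_c^{e_B,x}=I$. Put $f_j=\Tr\psi^c\mathcal D_j(\phi_j)$.

\medskip
\noindent\textbf{The state before Bob acts:} Since $\psi^c\le\Pi_c\otimes I_B$, we have $f_j\le\Tr(\Pi_c\otimes T_j)\phi_j$. Replacing $\Pi_c$ by the identity gives $\Tr\tau_j(I-T_j)\le1-f_j$. Replacing $T_j$ by the identity and using \eqref{eq:gap} gives
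\[
f_j\le\Tr\Pi\Pi_c\Pi\,\phi_j\le1-(1-\mu^2)(1-\Tr\psi^c\phi_j).
\]
Therefore $\Pur^2(\tau_j,\psi^c_{RB})\le1-\Tr\psi^c\phi_j\le(1-f_j)/(1-\mu^2)$. By Fact~\ref{f:test}, $\Tr\psi^c_B(I-T_j)\le4(1-f_j)/(1-\mu^2)$. The value of $\Delta$ on branch $j$ thus satisfies
\begin{equation}\label{eq:branch}
\Delta_j\le\frac{5(1-f_j)}{1-\mu^2}.
\end{equation}

\medskip
\noindent\textbf{Correcting the distribution of $c$:} Let $\pi(c)$ and $f(c)$ be the sums of $\pi_j$ and of $\pi_jf_j$ over branches with output $c$. The fidelity of the protocol is $F=\sum_c\sqrt{p(c)f(c)}\ge\sqrt{1-\eps^2}$. By Cauchy--Schwarz, $\sum_cf(c)\ge F^2$, so
\[
\sum_j\pi_j(1-f_j)\le\eps^2 .
\]
Since $f(c)\le\pi(c)$, we also have $\sum_c\big(\sqrt{p(c)}-\sqrt{\pi(c)}\big)^2\le2-2F\le2\eps^2$. Call $c$ \emph{bad} if $\pi(c)<p(c)/4$. The bad outcomes have total $p$-probability at most $8\eps^2$.

Draw $c\sim p$. If $c$ is bad, set $(w,\tau,T)=(p(c),\psi^c_{RB},0)$, for which $\Delta=1$. Otherwise, choose a branch $j$ with output $c$ with probability $\pi_j/\pi(c)$, and set $(w,\tau,T)=(w_j,\tau_j,T_j)$. Property (i) holds in both cases. Each branch is chosen with probability at most $4\pi_j$. So \eqref{eq:branch} gives $\E\Delta\le20\eps^2/(1-\mu^2)+8\eps^2\le\eta$, and
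\[
\E[T/w]\le4\sum_{e_A,e_B}\Pr[e_A,e_B]\sum_{x,c}T_c^{e_B,x}=2^{m+2}I .
\]
Finally, $\E[T|c]\le\sum_{e_B,x}T_c^{e_B,x}$, and summing over $c$ gives (iii).

If $r_2>0$, regard the returned string $k$ as part of the outcome. The target then has outcomes $(c,k)$, with probabilities $2^{-r_2}p(c)$ and states $\psi^c$. Neither $\Psi_{RB}$ nor $\mu$ changes, so the argument applies as written. Now discard $k$ and use $\E[T|c]=2^{-r_2}\sum_k\E[T|c,k]$.
\end{proof}

By (iii) and (iv), the test $\sum_c\E[T|c]\otimes\kb c$ shows that, whenever $\eta<1$,
\begin{equation}\label{eq:sumconv}
m+r_1-r_2\ge-\Dh^{\eta}(\Psi_{BC}\|\beta\otimes I_C)\qquad\text{for every state }\beta\text{ on }B .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
We have $4\eta\le\delta^2$. The second inequality follows from \eqref{eq:sumconv} with $\beta=\Psi_B$.

For the first, the quantity $\Delta/\eta+\Tr(T\Psi_B)/(2^{m+2}w)$ has expectation at most $2$. For each $c$, choose a realization $(w_c,\tau_c,T_c)$ that minimizes it. Then
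\[
\sum_cp(c)\Delta_c\le2\eta,\qquad\sum_c\frac{p(c)}{w_c}\Tr T_c\Psi_B\le2^{m+3}.
\]
Let $Z=\sum_cp(c)/w_c$ and $\sigma(c)=p(c)/(Zw_c)$. The state $\sum_cp(c)\tau_c\otimes\kb c$ is at most $Z\,\Psi_{RB}\otimes\sigma$. Its fidelity with $\Psi_{RBC}$ is $\sum_cp(c)\F(\tau_c,\psi^c_{RB})\ge1-2\eta$, so its squared purified distance is at most $4\eta$. Hence
\[
\Dmax^\delta(\Psi_{RBC}\|\Psi_{RB}\otimes\sigma)\le\log Z .
\]
The test $\sum_cT_c\otimes\kb c$ gives $\Dh^{\delta^2}(\Psi_{BC}\|\Psi_B\otimes\sigma)\ge\log Z-m-3$. Subtracting completes the proof.
\end{proof}

The dependence on $\mu$ cannot be removed from the communication bound.

\begin{claim}\label{cl:example}
For every power of two $d$, there is a state $\Psi$ that has an exact protocol with no communication, although $\J^\delta(\sigma)\ge\log d-5$ for all $\sigma$ and all $\delta\le\frac14$.
\end{claim}

\begin{proof}
Let $\nu=(\frac12,\frac1{2d},\dots,\frac1{2d})$ be a distribution on $\mathbb Z_{d+1}$, and let $\ket{\chi_k}=\sum_j\sqrt{\nu(j-k)}\ket{j,j}$. Take $R$ trivial and
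\[
c=(i,k),\qquad p(c)=\frac{\nu(i)}{d+1},\qquad\ket{\psi^c}=\ket{i,i}_{A_1B_1}\ket{\chi_k}_{A_2B_2}.
\]
Then $\Psi_B=\nu\otimes I/(d+1)$. Up to an isometry on Alice's side, the parties therefore start with $\ket{\chi_0}$ and a maximally entangled state. They measure the latter to obtain a common uniform $k$, and they draw $i$ from $\log(2d)$ shared bits. They then prepare $\ket{i,i}$ and shift $\ket{\chi_0}$ to $\ket{\chi_k}$. This is an exact protocol.

The operators $\Psi_{BC}$ and $\Psi_B\otimes\sigma$ are diagonal. Under $\Psi_{BC}$, their log-likelihood ratio is $X=z(c)+b\log d$, where $z(c)=-\log(2d\sigma(c))$ and $b$ is a fair bit independent of $c$. Let $z_0$ be a median of $z(c)$. The events $X\ge z_0+\log d$ and $X\le z_0$ each have probability at least $\frac14$. Fact~\ref{f:test}, applied to the first event, gives $\Dmax^\delta\ge z_0+\log d-2$. The second event gives $\Dh^{\delta^2}\le z_0-\log(\frac14-\frac1{16})\le z_0+3$.
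\end{proof}

\subsection{Asymptotic and i.i.d. analysis: exponent and dispersion}

Let $d_1(c)=\D(\psi^c_{RB}\|\Psi_{RB})$ and $d_2(c)=\D(\psi^c_B\|\Psi_B)$. Under $p$, the mean of $d_1-d_2$ is $\CMI$. Define
\begin{equation}\label{eq:variances}
V_0=\Var_p(d_1-d_2),\qquad V_1=\sum_cp(c)\mathrm V(\psi^c_{RB}\|\Psi_{RB}),\qquad V_2=\sum_cp(c)\mathrm V(\psi^c_B\|\Psi_B).
\end{equation}

Say that rates $Q,S\ge0$ \emph{achieve the exponent} $E>0$ if, for every $\gamma>0$ and all large $n$, the state $\Psi^{\otimes n}$ has a protocol with
\[
m\le n(Q+\gamma),\qquad r_1-r_2\le n(S+\gamma),\qquad\eps^2\le2^{-nE}.
\]
Put
\[
\underline Q(E)=\inf_{s,t>0,\ \sigma}\Big\{\J_{s,t}(\sigma)+\frac Es+\frac Et\Big\},\qquad
\underline H(E)=\inf_{t>0}\Big\{\Ent_{1/(1+t)}(C|B)+\frac Et\Big\}.
\]
Let $\overline Q(E)$ and $\overline H(E)$ be the same infima restricted to $s,t\le1$.

\begin{theorem}\label{thm:exp}
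\begin{enumerate}
\item[(a)] For every $\Psi$, rates with $Q\ge\overline Q(E)$ and $Q+S\ge\overline H(E)$ achieve the exponent $E$ without a catalyst.
\item[(b)] If $\mu<1$, rates that achieve the exponent $E$ satisfy $Q\ge\underline Q(E)$ and $Q+S\ge\underline H(E)$.
\item[(c)] If $V_1,V_2>0$, there is $E_0>0$ such that $\underline Q=\overline Q$ and $\underline H=\overline H$ on $(0,E_0]$.
\end{enumerate}
Thus, when $\mu<1$ and $V_1,V_2>0$, the rate region is determined exactly for every $E\in(0,E_0]$.
\end{theorem}

\begin{proof}
\noindent\textbf{Proof of (a):} Choose $s,t,\sigma$ and $t'$ that come within $\gamma/2$ of the two infima. Apply Theorem~\ref{thm:ach}(b) to $\Psi^{\otimes n}$ and $\sigma^{\otimes n}$, with $m=\lfloor n(Q+\gamma)\rfloor$ and $r=\lfloor n(S+\gamma)\rfloor$. The quantities \eqref{eq:renyi} are additive, so both error terms decay exponentially faster than $2^{-nE}$.

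\medskip
\noindent\textbf{Two variational formulas:} Put $u=1/s$, $v=1/t$, $\ell_c=\log\frac{p(c)}{\sigma(c)}$ and
\[
a_c(u)=\Ds_{1+1/u}(\psi^c_{RB}\|\Psi_{RB}),\qquad b_c(v,\beta)=\D_{v/(1+v)}(\psi^c_B\|\beta).
\]
Evaluate the divergences in \eqref{eq:renyi} block by block, and use the identity $\log\sum_cp(c)2^{y_c}=\max_q\{\sum_cq(c)y_c-\D(q\|p)\}$, where $q$ ranges over distributions. This gives
\begin{align}
\Ds_{1+s}(\Psi_{RBC}\|\Psi_{RB}\otimes\sigma)&=\max_q\Big\{\sum_cq(c)(a_c+\ell_c)-u\D(q\|p)\Big\},\label{eq:var1}\\
-\D_{1/(1+t)}(\Psi_{BC}\|\beta\otimes\sigma)&=\max_{q'}\Big\{-\sum_cq'(c)(b_c+\ell_c)-(1+v)\D(q'\|p)\Big\}.\label{eq:var2}
\end{align}
The formulas also hold for $\sigma=I_C$. Taking $q=q'=p$ and $\beta=\Psi_B$ yields
\begin{equation}\label{eq:jensen}
\begin{aligned}
\J_{s,t}(\sigma)&\ge\sum_cp(c)\big(a_c(u)-b_c(v,\Psi_B)\big)\ge\CMI,\\
\Ent_{1/(1+t)}(C|B)&\ge\Ent(C)-\sum_cp(c)b_c(v,\Psi_B)\ge\Ent(C|B).
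\end{aligned}
\end{equation}
So $\underline Q$ and $\underline H$ are finite and concave on $(0,\infty)$, and hence continuous there.

\medskip
\noindent\textbf{Proof of (b), choice of a type:} Fix $0<E'<E''<E$ and $\kappa\in(0,1)$. Let $\mathcal K$ be the set of states $\beta\ge\kappa I/|B|$. By operator monotonicity, replacing $\beta$ with $(1-\kappa)\beta+\kappa I/|B|\in\mathcal K$ lowers \eqref{eq:var2} by at most $\kappa':=-\log(1-\kappa)$, for every $t$.

Let $G$ be the sum of $(u+v)E'$ and the two expressions in braces in \eqref{eq:var1} and \eqref{eq:var2}. Adding a constant to $\ell$ does not change $G$, so $\ell$ may range over all real vectors. Thus
\[
\underline Q(E')-\kappa'\le\inf_{u,v>0,\ \ell}\ \max_{q,\,q',\,\beta\in\mathcal K}G .
\]

The function $G$ is convex in $(u,v,\ell)$. Indeed, $a_c(u)$ is the perspective of the convex function $s\mapsto s\Ds_{1+s}$. Likewise $-b_c$, as a function of $1+v$, is the perspective of the convex function $x\mapsto\log\Tr(\psi^c_B)^{1-x}\beta^x$. All other terms are affine.

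The function $G$ is also concave in $(q,q',\beta)$. The terms containing $q$ are concave. Apart from a linear term, those containing $(q',\beta)$ add up to
\[
(1+v)\sum_cq'(c)\log\frac{p(c)\Tr(\psi^c_B)^{v/(1+v)}\beta^{1/(1+v)}}{q'(c)} .
\]
This is jointly concave, because the trace is concave in $\beta$ and $x\log(y/x)$ is jointly concave and increasing in $y$.

By the minimax theorem we may exchange the infimum and the maximum. The infimum over $\ell$ is then $-\infty$ unless $q=q'$. Hence there are $q$ and $\beta\in\mathcal K$ with
\[
\inf_{u,v>0}\Big\{\sum_cq(c)(a_c-b_c)+(u+v)\big(E'-\D(q\|p)\big)\Big\}-\D(q\|p)\ge\underline Q(E')-\kappa'.
\]
Uniformly in $u,v$, we have $0\le a_c\le-\log p(c)$ and $0\le b_c\le\log(|B|/\kappa)$. Finiteness of the infimum therefore forces $\D(q\|p)\le E'$. The same bounds let us replace $q$ by a nearby rational distribution $\hat q$, for which $e:=E''-\D(\hat q\|p)>E'-\D(q\|p)\ge0$ and
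\begin{equation}\label{eq:type}
\inf_{u,v>0}\Big\{\sum_c\hat q(c)(a_c-b_c)+(u+v)e\Big\}-\D(\hat q\|p)\ge\underline Q(E')-\kappa'-\kappa .
\end{equation}

\medskip
\noindent\textbf{Proof of (b), the communication rate:} Let $n_0$ be a common denominator of $\hat q$, and take $n=kn_0$. Apply Lemma~\ref{lem:structure} to the protocol for $\Psi^{\otimes n}$. By Lemma~\ref{lem:mu}(a), $\eta=O(2^{-nE})$. The outcome string $c^n$ has type $\hat q$ with probability $2^{-n\D(\hat q\|p)-o(n)}$. Condition on this event, and apply Markov's inequality with factor $3$ to (ii) and to (iv). For large $n$ we obtain one realization, with $c^n$ of type $\hat q$, such that
\[
\Delta\le2^{-ne},\qquad\log\frac1w+\log\Tr T\beta^{\otimes n}\le m+n\D(\hat q\|p)+o(n).
\]
After a permutation of the copies, $\psi^{c^n}=\rho^{\otimes k}$ with $\rho=\bigotimes_c(\psi^c)^{\otimes n_0\hat q(c)}$. Put $\eps_k^2=2^{-kn_0e}$. Since $\tau\le\Psi_{RB}^{\otimes n}/w$, the last display implies
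\[
\Dmax^{\eps_k}(\rho_{RB}^{\otimes k}\|\Psi_{RB}^{\otimes n})-\Dh^{\eps_k^2}(\rho_B^{\otimes k}\|\beta^{\otimes n})\le n\big(Q+\gamma+\D(\hat q\|p)\big)+o(n).
\]
Fact~\ref{f:ld} and additivity now show that the left side of \eqref{eq:type} is at most $Q+\gamma$. Letting $\gamma,\kappa\to0$ and $E'\to E$ gives $Q\ge\underline Q(E)$.

\medskip
\noindent\textbf{Proof of (b), the sum rate:} Apply \eqref{eq:sumconv} with $\beta^{\otimes n}$ for $\beta\in\mathcal K$. As $\eta\le2^{-nE'}$ for large $n$, Fact~\ref{f:ld} gives
\[
Q+S\ge\max_{\beta\in\mathcal K}\ \inf_{v>0}\big\{-\D_{v/(1+v)}(\Psi_{BC}\|\beta\otimes I_C)+vE'\big\}.
\]
As before, the expression is convex in $v$ and concave in $\beta$. Exchanging the two optimizations gives $Q+S\ge\underline H(E')-\kappa'$. Let $\kappa\to0$ and $E'\to E$.

\medskip
\noindent\textbf{Proof of (c):} The R\'enyi divergences are monotone in the order, and their derivative at order one is proportional to the variance. Since $V_1,V_2>0$,
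\[
\zeta:=\min\Big\{\sum_cp(c)\big(a_c(1)-d_1(c)\big),\ \sum_cp(c)\big(d_2(c)-b_c(1,\Psi_B)\big)\Big\}>0 .
\]
By \eqref{eq:jensen}, $\J_{s,t}(\sigma)\ge\CMI+\zeta$ whenever $s\ge1$ or $t\ge1$. Similarly, $\Ent_{1/(1+t)}(C|B)\ge\Ent(C|B)+\zeta$ whenever $t\ge1$. On the other hand, $\J_{s,t}(\Psi_C)\to\CMI$ and $\Ent_{1/(1+t)}(C|B)\to\Ent(C|B)$ as $s,t\to0$. For small $E$, the choice $s=t=\sqrt E$ therefore gives
\[
\overline Q(E)<\CMI+\zeta,\qquad\overline H(E)<\Ent(C|B)+\zeta .
\]
So parameters larger than one do not lower either infimum.
\end{proof}

We next consider constant error. Define
\[
\Vc:=V_0+\big(\sqrt{V_1}+\sqrt{V_2}\big)^2,\qquad
\Vs:=\mathrm V(\Psi_{BC}\|\Psi_B\otimes I_C)=V_2+\Var_p(d_2+\log p).
\]

\begin{theorem}\label{thm:second}
Suppose that $V_1,V_2>0$. Let $m_n\ge1$ and $r_n\ge0$ be integers with
\[
m_n=n\,\CMI+x\sqrt n+o(\sqrt n),\qquad m_n+r_n=n\,\Ent(C|B)+y\sqrt n+o(\sqrt n).
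\]
Let $\eps_n$ be the infimum of the error over protocols for $\Psi^{\otimes n}$ with $m_n$ bits of communication and $r_1-r_2\le r_n$. Put $\Gamma=\max\{\Phi(-x/\sqrt{\Vc}),\,\Phi(-y/\sqrt{\Vs})\}$. Then
\[
\frac{1-\mu^2}{56}\,\Gamma\le\liminf_{n\to\infty}\eps_n^2\le\limsup_{n\to\infty}\eps_n^2\le100\,\Gamma .
\]
The upper bound needs no catalyst. With $\Gamma$ replaced by $\Phi(-x/\sqrt{\Vc})$, the lower bound holds for unlimited shared randomness.
\end{theorem}

\begin{proof}
\noindent\textbf{Upper bound:} We may assume $\Gamma<\frac1{100}$. With $\ell=\log(p/\sigma)$, a block-by-block calculation gives
\begin{equation}\label{eq:varsplit}
\begin{aligned}
\mathrm V(\Psi_{RBC}\|\Psi_{RB}\otimes\sigma)&=V_1+\Var_p(d_1+\ell),\\
\mathrm V(\Psi_{BC}\|\Psi_B\otimes\sigma)&=V_2+\Var_p(d_2+\ell).
\end{aligned}
\end{equation}
Let $\theta=\sqrt{V_1}/(\sqrt{V_1}+\sqrt{V_2})$ and choose
\[
\sigma^*(c)\propto p(c)\,2^{(1-\theta)d_1(c)+\theta d_2(c)} .
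\]
The two variances in \eqref{eq:varsplit} become $\theta^2\Vc$ and $(1-\theta)^2\Vc$. By Fact~\ref{f:second}, the right sides of \eqref{eq:region} for $\Psi^{\otimes n}$ and $(\sigma^*)^{\otimes n}$ are
\[
n\,\CMI-\sqrt{n\Vc}\,\Phi^{-1}(\eps^2)\qquad\text{and}\qquad n\,\Ent(C|B)-\sqrt{n\Vs}\,\Phi^{-1}(\eps^2),
\]
up to $O(\log n)$. So for any $\eps$ with $\Gamma<\eps^2<\frac1{100}$, Theorem~\ref{thm:ach}(a) applies for large $n$.

\medskip
\noindent\textbf{Lower bound:} We may assume $\mu<1$. Take any sequence of protocols with the given costs, and let $\eta_n$ be as in Lemma~\ref{lem:structure}. By Lemma~\ref{lem:mu}(a), it suffices to show that $\liminf\eta_n\ge\Gamma/2$. Equation~\eqref{eq:sumconv} and Fact~\ref{f:second} give $\liminf\eta_n\ge\Phi(-y/\sqrt{\Vs})$. The rest of the proof does not use the bound on the randomness.

Consider the random tuple $(c^n,w,\tau,T)$, and put $L=-\log w$. Let $X_1$ and $X_2$ be the variables of Fact~\ref{f:ns} for the pairs $(\psi^{c^n}_{RB},\Psi_{RB}^{\otimes n})$ and $(\psi^{c^n}_B,\Psi_B^{\otimes n})$, taken in product eigenbases. Since $\tau\le2^L\Psi_{RB}^{\otimes n}$, the test of Fact~\ref{f:ns}(ii) at threshold $L+\log n$ accepts $\tau$ with probability at most $1/n$. Fact~\ref{f:test} then gives
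\[
\Pur^2(\tau,\psi^{c^n}_{RB})\ge\Pr[X_1\ge L+\log n]-2/\sqrt n .
\]
By Lemma~\ref{lem:structure}(ii), $\Tr T\Psi_B^{\otimes n}\le n2^{m_n-L}$ except with probability $4/n$. When this holds, Fact~\ref{f:ns}(i) gives
\[
\Tr\psi^{c^n}_B(I-T)\ge\tfrac12\Pr[X_2\le L-m_n-2\log n]-1/n .
\]

Given $c^n$, each $X_i$ is a sum of $n$ independent, uniformly bounded variables, with total mean $\sum_kd_i(c_k)$. With probability $1-o(1)$, the type of $c^n$ is within $n^{-1/3}$ of $p$, and then $X_i$ has variance $n(V_i+o(1))$. By the Berry--Esseen theorem, the two probabilities above equal $\Phi(-z_1/\sqrt{V_1})$ and $\Phi(-z_2/\sqrt{V_2})$ up to $o(1)$, uniformly in $L$. Here
\[
z_1=\frac{L-\sum_kd_1(c_k)}{\sqrt n},\qquad z_2=\frac{m_n-L+\sum_kd_2(c_k)}{\sqrt n}.
\]
The sum $z_1+z_2$ does not depend on $L$. It equals $x-G_n+o(1)$, where
\[
G_n=n^{-1/2}\sum_k\big(d_1(c_k)-d_2(c_k)-\CMI\big).
\]
At least one of the ratios $z_i/\sqrt{V_i}$ is at most $(z_1+z_2)/(\sqrt{V_1}+\sqrt{V_2})$. Therefore
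\[
\eta_n\ge\E\Delta\ge\frac12\,\E\,\Phi\Big(\frac{G_n-x}{\sqrt{V_1}+\sqrt{V_2}}\Big)-o(1).
\]
The variable $G_n$ converges in distribution to a centred normal variable of variance $V_0$. So the right side tends to $\frac12\Phi(-x/\sqrt{\Vc})$.
\end{proof}

For fixed $K>0$, the difference $\Phi^{-1}(K\eps^2)-\Phi^{-1}(\eps^2)$ vanishes as $\eps\to0$. Let $m^*(n,\eps)$ be the least communication for $\Psi^{\otimes n}$ with error $\eps$ and unlimited shared randomness. If $\mu<1$ and $V_1,V_2>0$, the theorem gives
\[
\lim_{\eps\to0}\ \limsup_{n\to\infty}\ \Big|\frac{m^*(n,\eps)-n\,\CMI}{\sqrt n}+\sqrt{\Vc}\,\Phi^{-1}(\eps^2)\Big|=0 .
\]
In this sense $\Vc$ is the dispersion of the communication. Likewise $\Vs$ is the dispersion of the total cost, and one protocol attains both.

\medskip
\noindent\textbf{Comparison with previous work:} Let $V_1,V_2>0$. For a product state $\sigma^{\otimes n}$, the coefficient of $\sqrt n\,|\Phi^{-1}(\eps^2)|$ in $\J^\eps$ is the sum of the square roots of the variances in \eqref{eq:varsplit}. These square roots are the norms of $(\sqrt{V_1},d_1+\ell)$ and $(\sqrt{V_2},-d_2-\ell)$ in $\mathbb R\oplus L^2(p)$, after centring the functions. By the triangle inequality their sum is at least $\sqrt{\Vc}$, with equality only for $\sigma=\sigma^*$. Hence the uniform choice, for which \cite{AJW} bounds the randomness, has a strictly larger coefficient unless $\sigma^*$ is uniform.

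For the total cost, the bound of \cite{CPS} has the coefficient $\sqrt{\Var_p(\log p)}+\sqrt{V_2+\Var_p(d_2)}$. The same argument, applied to $(0,\log p)$ and $(\sqrt{V_2},d_2)$, shows that this is strictly larger than $\sqrt{\Vs}$ whenever $p$ is not uniform.

\subsection*{Conclusion}

For every state, the communication bound of \cite{AJW} can be attained for any $\sigma$, without a catalyst, and with total cost given by a single conditional entropy. For sources with $\mu<1$, which include all full-rank states, no protocol does substantially better. When also $V_1,V_2>0$, this yields the exact region for small error exponents and both dispersions.

Several questions remain. Our bounds need not meet at large exponents, where a gap also remains for data compression with side information. At a fixed error, we determine the second-order term only up to a constant factor in that error. Claim~\ref{cl:example} shows that a characterization valid for all states needs a different quantity. Finally, our converse uses the requirement of \cite{AJW} that Alice's register $A$ be reproduced. The achievability results carry over to the criterion of \cite{WHBH,CPS}, in which $A$ is discarded, but we have not proved them optimal there when $A$ is non-trivial.

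\end{document}
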